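\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{booktabs}
\usepackage[ruled]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\DD}{\mathbb D}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\bP}{\mathbf P}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bn}{\mathbf n}

\begin{document}

\title{Clustering Locally Asymptotically Self-similar Processes from Complete Trajectories: the Exact Number of Iterated Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which clustering problems for locally asymptotically self-similar processes can be solved when the algorithm may be any measurable function of the complete trajectories. For given self-similarity indexes, a ground truth can be recovered through $r$ iterated limits if and only if its level sets are of Borel class $\Sigma^0_r$ in the space of ergodic tangent laws. Consequently no algorithm and no sampling scheme can replace the double limit in the approximate asymptotic consistency of Peng, Rao and Zhao by a single limit. If the number of clusters is unknown and the tangent processes are only square integrable, exactly three limits are needed. Almost sure consistency is impossible for every non-constant ground truth.
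\end{abstract}

\section{Introduction}

Cluster analysis of stochastic processes asks which of several observed paths were produced by the same mechanism. Unlike a point in a Euclidean space, a single path can be observed in ever greater detail, so one may hope to find the correct partition in the limit under purely qualitative assumptions. For stationary ergodic processes and a known number $\kappa$ of clusters, this was achieved by \citet{Ry10a} and \citet{Kh16}. A covariance-based counterpart is due to \citet{PRZ19a}.

\citet{PRZ18} replaced stationarity by local asymptotic self-similarity. They assume that each process has a scaling limit, called its tangent process, whose increments are autocovariance ergodic. Paths are grouped by the covariance structure of this limit. Their offline consistency theorem has the form
\begin{equation}\label{eq:PRZ}
\lim_{n\to\infty}\ \lim_{\Delta t\to0}\ \PP(\text{the output is the true partition})=1,
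\end{equation}
where $n$ is the number of observations per path, $\Delta t$ is the mesh, and the increments are normalized using the true self-similarity indexes. They call this \emph{approximate asymptotic consistency}. Three improvements suggest themselves.
\begin{description}
\item[(1)] The double limit does not describe any one sequence of datasets. Can it be replaced by a single limit?
\item[(2)] Can the knowledge of $\kappa$ be dispensed with? This is the first open problem of \citet{PRZ18}.
\item[(3)] Can the convergence be made almost sure, as it is for stationary ergodic processes?
\end{description}

In specific models much can be done. The Hurst function of multifractional Brownian motion can be estimated at a polynomial rate \citep{MW25}, and estimated Hurst functions have been used for clustering \citep{OS26}. For diffusions with constant volatilities, even the number of clusters can be estimated consistently \citep{KU26}. On the negative side, \citet{Ry10b} showed that equality of two stationary ergodic distributions cannot be decided in the limit. Arguments of this kind mislead an algorithm by changing the process where the algorithm has not yet looked. They do not apply once the complete trajectory is available, and for a diffusion the complete trajectory reveals the volatility exactly.

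We prove lower bounds that hold even for complete trajectories, together with matching upper bounds that use only discrete observations. Theorem \ref{thm:main} characterizes, for each $r$, the ground truths that can be recovered through $r$ iterated limits. For the covariance ground truth it gives the following answers (Theorem \ref{thm:table}). The answer to (1) is no, so \eqref{eq:PRZ} has the least possible number of limits. The answer to (2) depends on the moments of the tangent processes: two limits suffice under a moment of order greater than two, whereas exactly three are needed under finite variance alone. The answer to (3) is no for every non-constant ground truth (Theorem \ref{thm:as}).

Topological criteria for consistent inference have a long history, see \citet{DP94} and \citet{Ke96}. For independent identically distributed observations, \citet{DP94} showed that hypotheses contained in disjoint $F_\sigma$ sets can be distinguished in one limit. Here the $F_\sigma$ condition corresponds to two limits. The closest precedent for our lower bounds is the theorem of \citet{Bl80} that no Borel function of a random sequence identifies its limit in probability. We borrow his idea of forcing a random sequence into a comeager set by rare modifications. We combine it with a construction that joins arbitrary self-similar processes across scales, and this makes countably many algorithms continuous at once.

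The paper is organized as follows. Section \ref{sec:class} introduces the processes and the notion of consistency of order $r$. Section \ref{sec:constr} contains the construction. Section \ref{sec:algo} gives an algorithm and the main theorems. Section \ref{sec:cov} applies them to covariance structures, and Section \ref{sec:concl} concludes.

\section{A Class of Clustering Problems}\label{sec:class}

\subsection{Tangent Laws}

\begin{defn}[Tangent law]
Let $P$ be the law of a self-similar process $\{Y(u)\}_{u\ge0}$ with index $H=H(P)\in(0,1)$ and $\PP(Y(1)\ne0)>0$. A stochastically continuous process $\{Z(t)\}_{t\ge0}$ has \emph{tangent law} $P$ at $t$ if
\[
\left\{\frac{Z(t+\tau u)-Z(t)}{\tau^{H}}\right\}_{u\ge0}\xrightarrow[\tau\to0^+]{\text{f.d.d.}}\{Y(u)\}_{u\ge0}.
\]
It is \emph{locally asymptotically self-similar} if it has a tangent law at every $t$, with an index that is continuous in $t$ \citep{Fa03,PRZ18}.
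\end{defn}

Write $\theta_sY=Y(s+\cdot)-Y(s)$. Let $\cS$ be the set of laws $P$ as above whose increments are stationary and ergodic. That is, $\theta_sY$ has law $P$ for every $s\ge0$, and a functional $F(Y)$ is a.s.\ constant whenever $F(\theta_sY)=F(Y)$ a.s.\ for every $s$. No moment is assumed.

Assumption $(\mathcal A)$ of \citet{PRZ18} requires the sample autocovariances of the tangent increments to converge in mean square. By the mean ergodic theorem, it holds for tangent laws in $\cS$ with a finite fourth moment. For mixing increments with finite variance the convergence holds in probability. This weaker form is the one used in their proofs and adopted in \citet{PRZ19b}.

Let $\DD$ be the set of non-negative dyadic rationals. A \emph{test function} is a Lipschitz function $\varphi:\RR^\DD\to[-1,1]$ of finitely many coordinates. Fix a convergence-determining sequence $(\varphi_i)$ of test functions and put
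\[
d(P,Q):=\sum_{i\ge1}2^{-i}\,|P\varphi_i-Q\varphi_i|,\qquad P\varphi:=\int\varphi\,dP .
\]
This metrizes weak convergence of probability measures on $\RR^\DD$. By stochastic continuity, a law in $\cS$ is determined by its restriction to $\DD$. Hence $(\cS,d)$ is a separable metric space. On $N$-tuples, $d$ denotes the maximum of the coordinate distances.

Part (i) of the next proposition goes back to \citet{OV83}, and part (ii) is an instance of the phenomenon of \citet{Ma57}.

\begin{prop}\label{prop:basic}
Let $Y$ have law $P\in\cS$ and index $H$, and let $(Sy)(u):=2^{-H}y(2u)$.
\begin{itemize}
\item[(i)] $\PP(Y(1)=0)=0$.
\item[(ii)] For every test function $\varphi$, $K^{-1}\sum_{i=0}^{K-1}\varphi(S^iY)\to P\varphi$ in $L^1$.
\item[(iii)] If $P_k\to P$ in $\cS$, then $H(P_k)\to H$, and the finite dimensional distributions converge at all real times.
\end{itemize}
\end{prop}

\begin{proof}
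(i) For $T>s>0$ and $M>0$,
\[
\PP\big(Y(T)=0,\,Y(s)\ne0\big)\le\PP\big(0<(T-s)^H|Y(1)|\le M\big)+\PP\big(|Y(s)|>M\big).
\]
So the left-hand side tends to $0$ as $T\to\infty$. The events $\{Y(T)=0\}$ and $\{Y(s)=0\}$ have equal probabilities, so the probability of their symmetric difference also tends to $0$. Hence, up to null sets, $\{Y(s)=0\}$ does not depend on $s>0$. In particular $\{Y(1)=0\}\subset\{\theta_sY(1)=0\}$ a.s., and these two events have the same probability. The event $\{Y(1)=0\}$ is therefore invariant. Its probability is not $1$, so it is $0$.

(ii) The map $S$ preserves $P$, so the averages converge in $L^1$ to some $F(Y)$ with mean $P\varphi$. The same averages computed for $\theta_sY$ converge to $F(\theta_sY)$. By stationarity of the increments,
\[
(S^i\theta_sY)(u)-(S^iY)(u)=2^{-iH}\big(Y(s+2^iu)-Y(2^iu)-Y(s)\big)\xrightarrow[i\to\infty]{\PP}0 .
\]
Thus $F(\theta_sY)=F(Y)$ a.s., and $F(Y)$ is constant.

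(iii) Let $Y_k$ have law $P_k$. If $H'$ is a limit point of $H(P_k)$, then $2^{H'}Y(1)$ and $2^HY(1)$ both have the law of $Y(2)$, so $H'=H$. Next, $|Y_k(u)-Y_k(u')|$ has the law of $|u-u'|^{H(P_k)}|Y_k(1)|$. It is therefore small in probability, uniformly in $k$, when $u'\in\DD$ is close to $u$. This extends the convergence to real times.
\end{proof}

\subsection{Ground Truths and Consistency of Order $r$}

\begin{defn}[Clustering problem]
A \emph{clustering problem} consists of a non-empty set $\cP\subset\cS^N$ and a map $G$, the \emph{ground truth}, from $\cP$ to the partitions of $\{1,\ldots,N\}$. A \emph{sample of type} $\bP=(P^1,\ldots,P^N)$ is a tuple $\bZ=(Z^1,\ldots,Z^N)$ of independent locally asymptotically self-similar processes such that $Z^a$ has tangent law $P^a$ at time $0$. The sample is \emph{homogeneous} if $Z^a$ has tangent law $P^a$ at every time.
\end{defn}

We use the tangent law at $0$ because all sampling times tend to $0$ in the inner limit of \eqref{eq:PRZ}. Our lower bounds use only homogeneous samples, so they do not depend on this convention.

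A \emph{rule} is a map from $(\RR^{[0,\infty)})^N$ to the partitions of $\{1,\ldots,N\}$ that is measurable for the product $\sigma$-field. This covers adaptive sampling at countably many candidate times, and every Borel function of continuous trajectories.

\begin{defn}[Consistency of order $r$]
Let $r\ge1$. An array of rules $f_\bn$, $\bn=(n_1,\ldots,n_r)\in\NN^r$, is \emph{consistent of order $r$} on a class of samples if, for every $\bP\in\cP$ and every sample $\bZ$ of type $\bP$ in the class,
\[
\liminf_{n_1\to\infty}\cdots\liminf_{n_r\to\infty}\ \PP\big(f_\bn(\bZ)=G(\bP)\big)=1 .
\]
\end{defn}

Order $1$ is ordinary consistency in probability. When the indexes are given, \eqref{eq:PRZ} is a particular case of order $2$, with $n=n_1$ and $\Delta t=1/n_2$. Adding a dummy parameter turns order $r$ into order $r+1$.

Recall the Borel classes of a metric space. The $\Sigma^0_1$ sets are the open sets, the $\Pi^0_r$ sets are the complements of $\Sigma^0_r$ sets, and the $\Sigma^0_{r+1}$ sets are the countable unions of $\Pi^0_r$ sets. Thus $\Sigma^0_2=F_\sigma$. For subsets of $\cP$ these classes always refer to the metric space $\cP$ itself.

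\section{Constructing Processes with Prescribed Behavior across Scales}\label{sec:constr}

Let $\Omega:=\prod_{j\ge1}\{1,\ldots,j\}$, with its compact product topology. We call its elements \emph{codes}. Given a sequence of laws $(P_k)$, a code $x$ will describe a process that behaves according to $P_{x_j}$ on the $j$th of a sequence of finer and finer ranges of scales.

\subsection{Joining Self-similar Processes}

Between two consecutive ranges the process follows neither law. We choose the transition scales at random, so that any given small scale is unlikely to be one of them.

\begin{lem}\label{lem:glue}
Let $(P_k)_{k\ge1}$ be a sequence in $\cS$. There is a family of processes $\{Z_\omega\}_{\omega\in\Omega}$, with each $Z_\omega(t)$ jointly measurable in $\omega$ and the sample point, that has the following property. Suppose that $x\in\Omega$ and $P\in\cS$ satisfy
\begin{equation}\label{eq:code}
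P_{x_j}\to P\quad\text{and}\quad H(P_{x_j})=H(P)\ \text{ for all large } j.
\end{equation}
Let $\omega$ be a random code, independent of the family, with $\PP(\omega_j\neq x_j)\to0$. Then $Z_\omega$ is stochastically continuous and has tangent law $P$ at every $t\ge0$. If all $P_k$ are laws of continuous processes, $Z_\omega$ can be taken to have continuous paths.
\end{lem}

\begin{proof}
Let $Y_k$ be independent processes with laws $P_k$. Given a mesh $\delta_l$, let $A_lY$ be the piecewise linear interpolation of $Y$ at the multiples of $\delta_l$. Put $\tau_0=1$. We choose $\delta_1,\tau_1,\delta_2,\tau_2,\ldots$ in this order, with $\tau_l\le\tau_{l-1}/2$, so that for all $t\ge0$,
\begin{align}
\PP\big(|A_lY_k(t)-Y_k(t)|>2^{-l}\tau_{l-1}\big)&\le2^{-l}&&(k\le l),\label{eq:fine}\\
\PP\Big(|A_{l'}Y_k(t+\tau u)-A_{l'}Y_k(t)|>\frac{\tau\log(1/\tau)}{l}\Big)&\le l^{-2}&&(k,l',u\le l,\ \tau\le\tau_l).\label{eq:coarse}
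\end{align}
This is possible. The probability in \eqref{eq:fine} is at most $2\PP(\delta_l^{H(P_k)}|Y_k(1)|>2^{-l}\tau_{l-1})$, which is small for small $\delta_l$. Once $l\tau_l\le\min_{l'\le l}\delta_{l'}$, the increment in \eqref{eq:coarse} involves at most two linear pieces. Its probability is then at most $2\PP(|Y_k(\delta_{l'})|>l^{-2}\delta_{l'}\log(1/\tau_l))$, which is small for small $\tau_l$.

Split $\NN$ into consecutive intervals $I_1,I_2,\ldots$ with $|I_j|=j$. Let $L_j$ be uniform on $I_j$, independently of each other and of the $Y_k$. Define
\begin{equation}\label{eq:Z}
Z_\omega(t):=\sum_{j\ge1}\big(A_{L_{j+1}}Y_{\omega_j}(t)-A_{L_j}Y_{\omega_j}(t)\big),
\end{equation}
with the value $0$ if the series diverges. We apply \eqref{eq:fine} and \eqref{eq:coarse} conditionally on $\omega$ and $(L_j)$. Since $\omega_j\le j\le L_j$, \eqref{eq:fine} shows that the series converges a.s.\ for each $t$, and converges in probability uniformly in $t$. Hence $Z_\omega$ is stochastically continuous. If the $Y_k$ are continuous, we also require of $\delta_l$ that $\PP(\sup_{[0,l]}|A_lY_k-Y_k|>2^{-l})\le2^{-l}$ for $k\le l$. Then \eqref{eq:Z} converges locally uniformly a.s.

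Fix $t,u\ge0$. For small $\tau$, define $m$ and $i$ by $\tau_m<\tau\le\tau_{m-1}$ and $m\in I_i$. Both tend to infinity as $\tau\to0$. Put $J=i$ if $L_i\le m$, and $J=i-1$ otherwise. Outside the event $\{L_i=m\}$, which has probability $1/i$, we have $L_J<m<L_{J+1}$. In that case write $Z_\omega=Y_{\omega_J}+C+F$, where
\begin{align*}
C&:=\sum_{j<J}(A_{L_{j+1}}-A_{L_j})Y_{\omega_j}-A_{L_J}Y_{\omega_J},\\
F&:=(A_{L_{J+1}}-\mathrm{Id})Y_{\omega_J}+\sum_{j>J}\big((A_{L_{j+1}}-\mathrm{Id})-(A_{L_j}-\mathrm{Id})\big)Y_{\omega_j}.
\end{align*}
The process $C$ is a sum of at most $2(m-1)$ terms $\pm A_{l'}Y_k$ with $k,l'\le m-1$. By \eqref{eq:coarse} with $l=m-1$, we have $|C(t+\tau u)-C(t)|\le2\tau\log(1/\tau)$ except with probability at most $2/(m-1)$.

The process $F$ is a sum of terms $\pm(A_l-\mathrm{Id})Y_k$ with $l>m$ and $k\le l$, in which each $l$ occurs at most twice. By \eqref{eq:fine}, at any given time
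\[
|F|\le2\sum_{l>m}2^{-l}\tau_{l-1}\le\tau_m<\tau
\]
except with probability at most $2^{1-m}$.

Finally, $\PP(\omega_J\ne x_J)\le\PP(\omega_{i-1}\ne x_{i-1})+\PP(\omega_i\ne x_i)\to0$. Since $H:=H(P)<1$, these estimates give
\[
\frac{Z_\omega(t+\tau u)-Z_\omega(t)}{\tau^H}-\frac{Y_{x_J}(t+\tau u)-Y_{x_J}(t)}{\tau^H}\xrightarrow[\tau\to0^+]{\PP}0 .
\]
For small $\tau$, the law of the second quotient, as a process in $u$, is a mixture of $P_{x_{i-1}}$ and $P_{x_i}$. By \eqref{eq:code} and Proposition \ref{prop:basic}(iii), its finite dimensional distributions converge to those of $P$.
\end{proof}

\subsection{Making Measurable Rules Continuous}

A rule that sees the complete trajectory may depend on the tail of the code. The rare modifications permitted in Lemma \ref{lem:glue} remove this advantage.

\begin{prop}\label{prop:cont}
Let $(\bP_k)_{k\ge1}$ be a sequence in $\cS^N$ and let $\mathcal F$ be a countable set of rules. There are tuples $\bZ_x$, $x\in\Omega$, each consisting of $N$ independent processes, such that:
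\begin{itemize}
\item[(i)] the map $x\mapsto\PP(f(\bZ_x)=\pi)$ is continuous on $\Omega$ for every $f\in\mathcal F$ and every partition $\pi$;
\item[(ii)] if $\bP_{x_j}\to\bP\in\cS^N$, and $\bP_{x_j}$ has the same indexes as $\bP$ for all large $j$, then $\bZ_x$ is a homogeneous sample of type $\bP$. Its paths are continuous if all $\bP_k$ consist of laws of continuous processes.
\end{itemize}
\end{prop}

\begin{proof}
Apply Lemma \ref{lem:glue} to each coordinate to obtain independent families $\{Z^a_\omega\}_\omega$, $a=1,\ldots,N$. By Fubini's theorem, the functions
\[
g_{f,\pi}(\omega^1,\ldots,\omega^N):=\PP\big(f(Z^1_{\omega^1},\ldots,Z^N_{\omega^N})=\pi\big)
\]
are Borel on $\Omega^N$. A real Borel function on a Polish space has a continuous restriction to some dense $G_\delta$ set \citep[Theorem 8.38]{Kec95}. So there are dense open sets $O_1\supset O_2\supset\cdots$ in $\Omega^N$ such that every $g_{f,\pi}$ has a continuous restriction to $O:=\bigcap_iO_i$.

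We next use the standard description of comeager sets by blocks \citep[see][]{BJ95}. There are consecutive finite intervals $B_1,B_2,\ldots$ covering $\NN$ and a point $y\in\Omega^N$ such that
\begin{equation}\label{eq:block}
\omega^a_j=y^a_j\ \text{ for all } a\le N,\ j\in B_i\quad\Longrightarrow\quad(\omega^1,\ldots,\omega^N)\in O_i .
\end{equation}
To see this, regard $\Omega^N$ as $\prod_j\{1,\ldots,j\}^N$, and list the finitely many words $s_1,\ldots,s_q$ on the positions $B_1\cup\cdots\cup B_{i-1}$. Since $O_i$ is dense and open, there is a non-empty word $w_1$ on the next positions such that the cylinder of $s_1w_1$ lies in $O_i$. Extend $w_1$ to a word $w_2$ such that the cylinder of $s_2w_2$ lies in $O_i$, and so on. The last word $w_q$ defines $B_i$ and the entries of $y$ on $B_i$.

Let $\varepsilon_{a,i}$ be independent Bernoulli variables with means $i^{-1/N}$, independent of the families. For $j\in B_i$ put
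\[
\omega^a_j(x):=\begin{cases}y^a_j&\text{if }\varepsilon_{a,i}=1,\\ x_j&\text{if }\varepsilon_{a,i}=0,\end{cases}
\qquad\text{and let}\qquad \bZ_x:=\big(Z^a_{\omega^a(x)}\big)_{a\le N}.
\]
The components of $\bZ_x$ are independent and $\PP(\omega^a_j(x)\ne x_j)\to0$. Hence (ii) follows from Lemma \ref{lem:glue}.

The events $\{\varepsilon_{1,i}=\cdots=\varepsilon_{N,i}=1\}$ are independent and have probabilities $1/i$, so a.s.\ infinitely many of them occur. For such a realization of $\varepsilon$, \eqref{eq:block} shows that the continuous map $x\mapsto\omega(x)$ sends all of $\Omega$ into $O$. Then $x\mapsto g_{f,\pi}(\omega(x))$ is continuous. Since $\PP(f(\bZ_x)=\pi)=\EE\,g_{f,\pi}(\omega(x))$, dominated convergence gives (i).
\end{proof}

\subsection{From Codes to Their Limits}

A property of the limit of a sequence is one Borel level simpler than its description in terms of the sequence. Statements of this kind are familiar in computable analysis \citep{BH02,Zi07}. We prove the version we need using the category transforms of \citet{Va74}.

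\begin{lem}\label{lem:jump}
Let $\cP$ be a metric space with a dense sequence $(\bP_k)$, and put $X_\bP:=\{x\in\Omega:\bP_{x_j}\to\bP\}$. Let $A\subset\cP$ and $r\ge1$. Suppose that a $\Sigma^0_{r+1}$ set $W\subset\Omega$ contains $X_\bP$ for every $\bP\in A$, and is disjoint from $X_\bP$ for every $\bP\notin A$. Then $A$ is $\Sigma^0_r$ in $\cP$.
\end{lem}

\begin{proof}
Each $X_\bP$ is non-empty, since we can let $\bP_{x_j}$ be a nearest point to $\bP$ among $\bP_1,\ldots,\bP_j$. Fix a countable base of $\cP$. A \emph{condition} is a pair $c=(\sigma_c,U_c)$, made of a finite initial word $\sigma_c$ and a basic open set $U_c$, such that
\[
[c]:=\{x\in\Omega:\ x\text{ extends }\sigma_c,\ \ \bP_{x_j}\in U_c\text{ for all }j>|\sigma_c|\}
\]
is non-empty. There are countably many conditions, and each $[c]$ is compact. If $\bP\in U_c$, then $[c]\cap X_\bP$ is dense in $[c]$, because a sufficiently remote tail of any $x\in[c]$ can be replaced by the tail of an element of $X_\bP$. Therefore, for closed $F\subset\Omega$ and $\bP\in U_c$,
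\begin{equation}\label{eq:dense}
[c]\cap X_\bP\subset F\quad\Longleftrightarrow\quad[c]\subset F .
\end{equation}
The right-hand side does not involve $\bP$.

Give $X_\bP$ the topology generated by the sets $[c]\cap X_\bP$ with $\bP\in U_c$. Every $x\in X_\bP$ lies in such a set with $U_c$ arbitrarily small and $\sigma_c$ arbitrarily long. So these sets form a base, and the topology is finer than the product topology.

With this topology $X_\bP$ is a Baire space. Indeed, let $D_1,D_2,\ldots$ be dense open sets and let $\bP\in U_{c_0}$. Choose conditions $c_i$ successively with $[c_i]\subset[c_{i-1}]$, $[c_i]\cap X_\bP\subset D_i$, $\bP\in U_{c_i}$ and $\operatorname{diam}U_{c_i}\le1/i$. By compactness some $x$ lies in all $[c_i]$. It belongs to $X_\bP$, and hence to all $D_i$.

For a Borel set $T\subset\Omega$ and a condition $c$, define
\[
T^*(c):=\{\bP\in U_c:\ T\cap[c]\cap X_\bP\text{ is non-meager in }X_\bP\}.
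\]
This operation commutes with countable unions. We claim that $T^*(c)$ is $\Sigma^0_r$ whenever $T$ is $\Sigma^0_{r+1}$.

A closed subset of a Baire space is non-meager exactly when it has an interior point. For closed $F\subset\Omega$, \eqref{eq:dense} therefore gives
\[
F^*(c)=U_c\cap\bigcup\{U_{c'}:\ [c']\subset F\cap[c]\},
\]
which is open. This proves the claim for $r=1$. Next, a Borel subset of an open set is non-meager exactly when it is comeager in some non-empty basic open subset. Using \eqref{eq:dense} again, we obtain
\[
(\Omega\setminus T)^*(c)=U_c\cap\bigcup\{U_{c'}\setminus T^*(c'):\ [c']\subset[c]\}.
\]
If the claim holds for $r$ and $T$ is $\Sigma^0_{r+1}$, this set is $\Sigma^0_{r+1}$. Taking countable unions gives the claim for $r+1$.

By the hypothesis on $W$ we have $A=\bigcup_cW^*(c)$, which is $\Sigma^0_r$.
\end{proof}

\section{Consistent Algorithms of Order $r$}\label{sec:algo}

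\subsection{An Algorithm Based on Discrete Observations}

To match the lower bounds, we estimate the tangent law by averaging over scales. Such averages are classical in fractal geometry \citep{BF92}, and \citet{WP26} use them to estimate the index of an exactly self-similar process.

Suppose that $Z$ is observed on $\Gamma_n:=\{i2^{-n}:0\le i\le2^n\}$. Let
\[
\widehat H_n:=-\frac1n\log_2|Z(2^{-n})-Z(0)|,
\]
with $\widehat H_n=0$ if the increment vanishes. For $u\in\DD$ let $\widehat V_{n,j}(u):=2^{j\widehat H_n}(Z(2^{-j}u)-Z(0))$ if $2^{-j}u\in\Gamma_n$, and $\widehat V_{n,j}(u):=0$ otherwise. With $M_n=\lfloor\sqrt n\rfloor$, let $\widehat P_n$ be the empirical distribution on $\RR^\DD$ of the points $\widehat V_{n,j}$, $M_n<j\le2M_n$.

\begin{prop}\label{prop:est}
If $Z$ has tangent law $P\in\cS$ at $0$, then $d(\widehat P_n,P)\to0$ in probability.
\end{prop}

\begin{proof}
Put $H=H(P)$ and $V_j(u):=2^{jH}(Z(2^{-j}u)-Z(0))$. Then $V_j\to Y$ in law in $\RR^\DD$, where $Y$ has law $P$. By Proposition \ref{prop:basic}(i), with probability tending to one we have $n(H-\widehat H_n)=\log_2|V_n(1)|$, and this quantity is bounded in probability. Hence
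\[
\max_{j\le2M_n}\big|2^{j(\widehat H_n-H)}-1\big|\xrightarrow{\ \PP\ }0 .
\]
Fix a test function $\varphi$. For large $n$, we have $2^{-j}u\in\Gamma_n$ for all $M_n<j\le2M_n$ and all coordinates $u$ on which $\varphi$ depends. Since $(V_j)$ is tight and $\varphi$ is bounded and Lipschitz,
\[
\max_{M_n<j\le2M_n}\EE\big|\varphi(\widehat V_{n,j})-\varphi(V_j)\big|\to0 .
\]
Now $V_{j-i}=S^iV_j$. For fixed $K$, convergence in law gives
\[
\EE\Big|\frac1K\sum_{i=0}^{K-1}\varphi(V_{j-i})-P\varphi\Big|\xrightarrow[j\to\infty]{}e_K:=\EE\Big|\frac1K\sum_{i=0}^{K-1}\varphi(S^iY)-P\varphi\Big| .
\]
Splitting $(M_n,2M_n]$ into blocks of length $K$ and a shorter remainder, we get $\limsup_n\EE|\widehat P_n\varphi-P\varphi|\le e_K$. By Proposition \ref{prop:basic}(ii), $e_K\to0$.
\end{proof}

We use the Lebesgue--Hausdorff theorem \citep[Theorems 24.3 and 24.10]{Kec95}. It states that a real function on a metric space, for which the preimages of open sets are $\Sigma^0_r$, is an $(r-1)$-fold iterated pointwise limit of continuous functions. Suppose that all level sets $\{G=\pi\}$ are $\Sigma^0_r$. Their complements are finite unions of level sets, so they are $\Sigma^0_r$ too. Hence there are continuous functions $h^\pi_{n_1,\ldots,n_{r-1}}$ on $\cP$ with
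\begin{equation}\label{eq:baire}
\mathbf 1_{\{G=\pi\}}=\lim_{n_1\to\infty}\cdots\lim_{n_{r-1}\to\infty}h^\pi_{n_1,\ldots,n_{r-1}} .
\end{equation}
For $r=1$ there is no limit, and $h^\pi$ is the indicator itself.

\begin{algorithm}[h]
\caption{Clustering through estimated tangent laws}\label{algo}
\LinesNumbered
\KwIn{$\bn=(n_1,\ldots,n_r)$; the $N$ paths on $\Gamma_{n_r}$; a dense sequence $(\bP_k)$ in $\cP$; the functions in \eqref{eq:baire}.}
Compute $\widehat P_{n_r}$ for each path and call the resulting tuple $\widehat\bP$\;
Let $\widetilde\bP$ be the first $\bP_k$ with $d(\widehat\bP,\bP_k)\le d(\widehat\bP,\cP)+1/n_r$\;
\KwOut{The first partition $\pi$, in a fixed order, that maximizes $h^\pi_{n_1,\ldots,n_{r-1}}(\widetilde\bP)$.}
\end{algorithm}

\subsection{Existence and Non-existence of Consistent Algorithms}

As in \eqref{eq:PRZ}, we first let the indexes be known.

\begin{thm}\label{thm:main}
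Let $(\cP,G)$ be a clustering problem in which all $\bP\in\cP$ have the same vector of indexes $(H_1,\ldots,H_N)$. For every $r\ge1$ the following are equivalent.
\begin{itemize}
\item[(a)] Some array of rules, using the complete trajectories, is consistent of order $r$ on homogeneous samples.
\item[(b)] Every level set $\{G=\pi\}$ is $\Sigma^0_r$ in $\cP$.
\item[(c)] Some array of rules, in which $f_\bn$ uses only the observations on $\Gamma_{n_r}$, is consistent of order $r$ on all samples.
\end{itemize}
The implication (b)$\Rightarrow$(c) holds without any assumption on the indexes. If the tuples of laws of continuous processes are dense in $\cP$, then (a) may be restricted to samples with continuous paths.
\end{thm}

\begin{proof}
Clearly (c) implies (a).

Assume (b) and use Algorithm \ref{algo} on a sample of type $\bP$. We have $d(\widetilde\bP,\bP)\le2d(\widehat\bP,\bP)+1/n_r$, which tends to $0$ in probability by Proposition \ref{prop:est}. By continuity, the probability of a correct output tends to $1$ as $n_r\to\infty$, provided that
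\[
h^{G(\bP)}_{n_1,\ldots,n_{r-1}}(\bP)>\max_{\pi\ne G(\bP)}h^\pi_{n_1,\ldots,n_{r-1}}(\bP).
\]
By \eqref{eq:baire}, the difference between the two sides has iterated limit $1$. This proves (c), and the indexes have not been used.

Assume (a), with an array $(f_\bn)$. Choose a dense sequence $(\bP_k)$ in $\cP$, consisting of laws of continuous processes if possible. Apply Proposition \ref{prop:cont} to this sequence and these rules. Fix a partition $\pi$ and put
\[
C^+_\bn:=\{x:\PP(f_\bn(\bZ_x)=\pi)\ge2/3\},\qquad C^-_\bn:=\{x:\PP(f_\bn(\bZ_x)=\pi)\le1/3\}.
\]
By Proposition \ref{prop:cont}(i), these are disjoint closed subsets of $\Omega$. Using lower limits of sets, let
\[
C^\pm:=\liminf_{n_1\to\infty}\cdots\liminf_{n_r\to\infty}C^\pm_\bn .
\]
If $x\in X_\bP$, then $\bZ_x$ is a homogeneous sample of type $\bP$ by Proposition \ref{prop:cont}(ii). Consistency therefore gives $X_\bP\subset C^+$ when $G(\bP)=\pi$, and $X_\bP\subset C^-$ otherwise.

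We show by induction on $r$ that, for any array of pairs of disjoint closed sets, some $\Sigma^0_{r+1}$ set $W$ contains $C^+$ and is disjoint from $C^-$. For $r=1$ take $W=C^+$. For $r>1$, let $C^\pm(n_1)$ denote the inner $(r-1)$-fold lower limits. Apply the induction hypothesis with the signs exchanged and take complements. This gives $\Pi^0_r$ sets $W(n_1)$ that contain $C^+(n_1)$ and are disjoint from $C^-(n_1)$. Then $W:=\liminf_{n_1}W(n_1)$ is $\Sigma^0_{r+1}$ and has the required properties.

Lemma \ref{lem:jump} now shows that $\{G=\pi\}$ is $\Sigma^0_r$, which is (b).
\end{proof}

With complete trajectories one might hope to need no limit at all. In the worst case, however, a single rule does no better than guessing. No assumption on the indexes is needed here.

\begin{thm}\label{thm:as}
Let $(\cP,G)$ be a clustering problem in which $G$ takes $m\ge2$ values. For every rule $f$,
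\[
\inf\ \PP\big(f(\bZ)=G(\bP)\big)\le\frac1m,
\]
where the infimum is over $\bP\in\cP$ and homogeneous samples $\bZ$ of type $\bP$. Consequently there is no sequence of rules $(f_n)$ such that, for every such sample, a.s.\ $f_n(\bZ)=G(\bP)$ for all large $n$.
\end{thm}

\begin{proof}
Choose $\bP_1,\ldots,\bP_m\in\cP$ with distinct ground truths, and put $\bP_k=\bP_m$ for $k>m$. Apply Proposition \ref{prop:cont} with $\mathcal F=\{f\}$, and fix any $x\in\Omega$. For some $k\le m$ we have $\PP(f(\bZ_x)=G(\bP_k))\le1/m$. For $J\ge m$, let $x^J$ agree with $x$ up to position $J$ and equal $k$ afterwards. Then $\bZ_{x^J}$ is a homogeneous sample of type $\bP_k$, and $x^J\to x$. Continuity gives the inequality.

If a sequence $(f_n)$ as in the statement existed, let $f$ be its eventual value, and a fixed partition where there is none. This rule would always succeed with probability one, a contradiction.
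\end{proof}

For example, let $N=3$ and $\kappa=2$, and suppose that each tangent process is known to be a standard fractional Brownian motion of index $0.1$ or $0.9$. Even then, almost sure clustering is impossible.

\begin{rmk}
Measurability of the rules cannot be weakened to universal measurability on the basis of the usual axioms of set theory. Under the continuum hypothesis, Mokobodzki's medial limit is a universally measurable function of a bounded sequence that a.s.\ equals its limit in probability, whenever this limit exists \citep{Me73}. Applied to the sequences $(\widehat P_n\varphi_i)_n$, it recovers $P$ exactly from one trajectory.
\end{rmk}

\section{Application: Clustering by Covariance Structure}\label{sec:cov}

A law $P\in\cS$ with finite variance is centered, and its covariance function is determined by the pair $(H(P),\sigma^2(P))$, where $\sigma^2(P):=\EE Y(1)^2$ \citep[Theorem 1]{PRZ18}. By Theorem \ref{thm:main}, it remains to find how discontinuous $\sigma^2$ is.

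\subsection{Self-similar Processes with Rare Pulses}

We use sums of random pulses in the manner of \citet{CM95}.

\begin{prop}\label{prop:pulse}
For each $H\in(0,1)$ there are independent, centered, continuous, $H$-self-similar processes $R_1,R_2,\ldots$, with stationary mixing increments and finite moments of all orders, such that
\[
\EE R_k(1)^2=1,\qquad\EE|R_k(1)|\le C2^{-k},
\]
where $C$ depends only on $H$.
\end{prop}

\begin{proof}
Let $\psi(v)=\max\{0,\min\{v,1-v\}\}$ and $\mu(db\,ds)=e^{-s}db\,ds$ on $\RR^2$. Put
\[
\phi_t(b,s):=e^{Hs}\big(\psi(e^{-s}(t-b))-\psi(-e^{-s}b)\big).
\]
We have $|\phi_1|\le\min\{e^{Hs},e^{(H-1)s}\}$, and for each $s$ the support of $\phi_1(\cdot,s)$ has length at most $2e^s$. So $\phi_1\in L^p(\mu)$ for every $p\ge1$. Let $\{(b_i,s_i)\}$ be a Poisson process of intensity $4^{-k}\mu$, let $\xi_i$ be independent symmetric signs, and set
\[
R_k(t):=\frac{2^k}{\|\phi_1\|_{L^2(\mu)}}\sum_i\xi_i\,\phi_t(b_i,s_i).
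\]
By Campbell's formula the series converges absolutely, all cumulants are finite, $\EE R_k(1)^2=1$, and $\EE|R_k(1)|\le2^{-k}\|\phi_1\|_{L^1(\mu)}/\|\phi_1\|_{L^2(\mu)}$.

The measure $\mu$ is invariant under $(b,s)\mapsto(b+t,s)$ and $(b,s)\mapsto(e^vb,s+v)$. This gives stationary increments and self-similarity. Kolmogorov's criterion, with a moment of order greater than $1/H$, gives a continuous version. If only the pulses with $s_i\le M$ are kept, increments over time intervals at distance greater than $e^M$ are independent. As $M\to\infty$, these increments converge in $L^1$ to those of $R_k$, uniformly under time shifts. Hence the increments of $R_k$ are mixing.
\end{proof}

Let $B$ be a standard fractional Brownian motion (fBm) of index $H$, independent of the $R_k$. Its increments are mixing too. Countable products and factors of mixing systems are mixing, so the linear combinations of $B,R_1,R_2,\ldots$ used below have mixing increments, and their laws lie in $\cS$.

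\subsection{Exact Orders of Consistency}

Fix a family $\cT\subset\cS$ and a feature $\Theta$ on it, either the covariance structure $\Theta(P)=(H(P),\sigma^2(P))$ or the law $\Theta(P)=P$. The ground truth puts $a$ and $b$ in the same cluster when $\Theta(P^a)=\Theta(P^b)$. If $\kappa$ is unknown, $\cP=\cT^N$. If $\kappa$ is known, $\cP$ consists of the tuples in $\cT^N$ with exactly $\kappa$ clusters.

\begin{thm}\label{thm:table}
Let $2\le\kappa<N$ and $p>2$. The least $r$ for which consistency of order $r$ is attainable is as follows.
\begin{center}
\upshape
\begin{tabular}{llcc}
\toprule
Feature & Tangent laws $\cT$ & $\kappa$ known & $\kappa$ unknown\\
\midrule
covariance & finite variance & $2$ & $3$\\
covariance & finite $p$th moment & $2$ & $2$\\
covariance & multiples of fBm & $1$ & $2$\\
law & all of $\cS$ & $1$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
These orders are attained by Algorithm \ref{algo} without knowledge of the indexes. No smaller order is attainable from complete trajectories, even on homogeneous samples with continuous paths, mixing tangent increments, and all indexes equal to any given $H\in(0,1)$.
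\end{thm}

\begin{proof}
\emph{Upper bounds.} We check condition (b) of Theorem \ref{thm:main}, letting $\Theta$ act on tuples coordinatewise. For a partition $\pi$, let $O_\pi$ be the open set of feature vectors whose entries in different blocks are distinct. Let $F_\pi$ be the closed set of those that are constant on each block. Then
\[
\{G=\pi\}=\Theta^{-1}(O_\pi)\cap\Theta^{-1}(F_\pi).
\]
If $\kappa$ is known and $\pi$ has $\kappa$ blocks, this set is just $\Theta^{-1}(O_\pi)$, since a refinement of $\pi$ with $\kappa$ blocks equals $\pi$.

In the last two rows $\Theta$ is continuous. So the level sets are open for known $\kappa$ and $F_\sigma$ for unknown $\kappa$.

In the first two rows $H$ is continuous and $\sigma^2(P)=\lim_{M\to\infty}\EE\min\{Y(1)^2,M\}$. Thus $\Theta$ is a pointwise limit of continuous maps. It follows that $\Theta^{-1}(O_\pi)$ is $F_\sigma$ and $\Theta^{-1}(F_\pi)$ is $G_\delta$. The level sets are therefore $\Sigma^0_2$ for known $\kappa$ and $\Sigma^0_3$ for unknown $\kappa$.

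In the second row, $\cT$ is the increasing union of the sets $K_M=\{P:\EE|Y(1)|^p\le M\}$. These are closed by Fatou's lemma, and $\Theta$ is continuous on each of them by uniform integrability. A level set meets each closed set $K_M^N$ in an $F_\sigma$ set, so it is $F_\sigma$.

\medskip
\emph{Lower bounds.} By Theorem \ref{thm:main}, it suffices to find a subset of $\cP$, with all indexes equal to $H$, on which (b) fails. We denote laws by processes having those laws.

For unknown $\kappa$, the tuples $((1+1/k)B,B,\ldots,B)$ have two clusters and converge to $(B,\ldots,B)$, which has one. The level set of the limit is not open, and this excludes order $1$ in every row.

For known $\kappa$ in the first two rows, choose $v_2,\ldots,v_N$ whose set of values is $\{1,\ldots,\kappa\}$. By Proposition \ref{prop:pulse},
\begin{equation}\label{eq:tuples}
\bP_k:=\big(B+R_k,\sqrt{v_2}B,\ldots,\sqrt{v_N}B\big)\ \longrightarrow\ \bP_\infty:=\big(B,\sqrt{v_2}B,\ldots,\sqrt{v_N}B\big).
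\end{equation}
All these tuples have $\kappa$ clusters and finite moments of all orders. The first path belongs to the cluster of variance $2$ under $\bP_k$, and to the cluster of variance $1$ under $\bP_\infty$. Again a level set is not open, which excludes order $1$.

It remains to exclude order $2$ in the first row when $\kappa$ is unknown. For $y\in\{0,1\}^\NN$, let $|y|\le\infty$ be the number of ones in $y$, and put
\[
Y_y:=B+\sum_{k\ge1}y_k\,2^{-(y_1+\cdots+y_k)/2}R_k .
\]
At each time the series converges in $L^2$, and $\EE Y_y(1)^2=2-2^{-|y|}$. By Proposition \ref{prop:pulse} it also converges in $L^1$ uniformly in $y$. Hence the map
\[
\Phi:\ y\mapsto\big(Y_y,\sqrt2B,\ldots,\sqrt2B\big)\in\cT^N
\]
is continuous. The tuples with $|y|<\infty$ are dense in its image and consist of continuous processes. The tuple $\Phi(y)$ has a single cluster exactly when $|y|=\infty$. If that level set were $F_\sigma$ in the image of $\Phi$, then $\{y:|y|<\infty\}$ would be a countable dense $G_\delta$ subset of $\{0,1\}^\NN$. This contradicts Baire's theorem.
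\end{proof}

The second row with $p=4$ lies within Assumption $(\mathcal A)$ in its mean square form. There the failure of ordinary consistency can be made explicit.

\begin{cor}
Let $2\le\kappa<N$ and $H\in(0,1)$. Suppose that a sequence of rules $(f_n)$ finds the covariance ground truth, with probability tending to one, on every continuous homogeneous sample of each type $\bP_k$ in \eqref{eq:tuples}, $k<\infty$. Then there is a continuous homogeneous sample $\bZ$ of type $\bP_\infty$, whose tangent processes are thus all multiples of fBm, such that
\[
\limsup_{n\to\infty}\ \PP\big(f_n(\bZ)\neq G(\bP_\infty)\big)=1 .
\]
\end{cor}

\begin{proof}
Let $\pi\ne G(\bP_\infty)$ be the common ground truth of the $\bP_k$. By Proposition \ref{prop:cont}, the functions $g_n(x):=\PP(f_n(\bZ_x)=\pi)$ are continuous. We build a code in stages, starting with $x_1=1$, $j_1=1$ and $n_0=0$. Suppose that the first $j_k\ge k$ entries are fixed. Continuing them by the constant $k$ gives a code whose sample has type $\bP_k$. So $g_{n_k}>1-1/k$ at this code for some $n_k>n_{k-1}$. By continuity, there is $j_{k+1}>j_k$ such that the inequality holds for every code with the same first $j_{k+1}$ entries. Fix these entries. The resulting code $x$ satisfies $x_j\to\infty$, so $\bZ_x$ has type $\bP_\infty$, while $g_{n_k}(x)\to1$.
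\end{proof}

\begin{rmk}
In \eqref{eq:tuples}, different clusters share an index, and one cluster contains different tangent laws. The covariance ground truth of \citet{PRZ18} permits both. The version of Assumption $(\mathcal A)$ in \citet{PRZ19b} requires distinct indexes and so excludes this example, but Theorem \ref{thm:as} applies to that version too. If the tangent laws within each cluster are identical, the last row of Theorem \ref{thm:table} gives order $1$ for known $\kappa$.
\end{rmk}

\section{Conclusions and Future Prospects}\label{sec:concl}

We have determined how many limits are needed to cluster locally asymptotically self-similar processes. The main consequences are the following.
\begin{description}
\item[(1)] For given indexes, the least order of consistency is the Borel level of the ground truth. Complete trajectories give no advantage over observations on a dyadic grid.
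\item[(2)] Under Assumption $(\mathcal A)$, approximate asymptotic consistency cannot be improved to consistency, whether in probability or almost sure.
\item[(3)] For covariance structures, not knowing $\kappa$ costs exactly one more limit under finite variance, and no extra limit under a higher moment.
\end{description}
Two questions are not settled here.
\begin{description}
\item[(1)] When the indexes are unknown and range over a continuum, Theorem \ref{thm:main} gives a necessary condition for each fixed vector of indexes, and a sufficient condition on all of $\cP$. The two give the same orders in Theorem \ref{thm:table}, but we have no exact criterion for a general ground truth.
\item[(2)] Our upper bounds need strictly stationary ergodic tangent increments, and they use a growing number of observations in the innermost limit. Our lower bounds also cover the wider class with merely autocovariance ergodic increments, and algorithms that, like those in \eqref{eq:PRZ}, keep the number of observations fixed in that limit. The exact criteria in these two settings remain to be found.
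\end{description}

\end{document}
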